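# Worst-Case Runtime and Optimal Sample Size Schemes for Adaptive Pareto Sampling with ε-SEMO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutjahr (2012) bounded the expected optimization time of Adaptive Pareto Sampling (APS) with the subprocedure ε-SEMO in terms of a bound $h$ for SEMO on the noise-free problem. For two integer-valued objectives on $n$ bits, Gaussian noise of fixed variance $\sigma^2$ and linearly growing sample sizes, his bound is $O(hn^3)$. We construct instances that attain it. As a function of $h$, the worst case in this setting is $(2m/3+o(1))\,h\,(64\sigma^2\ln h)^3$, where $m$ is the ratio of the evaluation sample size to the proposal sample size. The construction also gives a lower bound for every predetermined sample size scheme. If it is only known that $1\le\sigma^2\le V$, with $V\le\sqrt h$, the best such scheme loses a worst-case factor $\Theta(\sqrt{\ln V})$ against a scheme tuned to $\sigma$. If evaluation samples must be at least as large as proposal samples, the best factor is $\Theta(\ln V)$.

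**Keywords:** multi-objective optimization, stochastic optimization, evolutionary algorithm, runtime analysis, lower bounds, sample size.

## 1 Introduction

In stochastic multi-objective combinatorial optimization, the objectives are expected values that usually have to be estimated by sampling. Adaptive Pareto Sampling (Gutjahr, 2009; Gutjahr and Reiter, 2010) alternates between two tasks. It *proposes* solutions by optimizing a sample average problem, and it *evaluates* old and new proposals on fresh samples to decide which of them to keep. Both sample sizes grow according to a scheme fixed in advance.

Gutjahr (2012) analyzed the version whose proposals come from an ε-tolerant variant of the Simple Evolutionary Multiobjective Optimizer (SEMO). For constant variance and linearly growing samples, he showed that noise costs at most a factor $O(n^3)$, and he conjectured that this can be improved. He left open whether matching lower bounds exist, and which sample size scheme is the fastest. We address both questions.

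Let us briefly review related work. Akimoto et al. (2015) showed that, for integer-valued functions with Gaussian noise, a number of re-evaluations logarithmic in the noise-free runtime suffices to imitate a noise-free algorithm. Our upper bounds use their idea of controlling the errors only at the visited points. Dinot et al. (2023) and Dang et al. (2023) proved upper and lower bounds for multi-objective evolutionary algorithms without sample averaging, under other noise models. Growth rates of sample sizes have been studied for retrospective approximation in continuous problems (Pasupathy, 2010), where a single iterate is handed from one stage to the next. We are not aware of an earlier runtime lower bound for APS.

APS hands over a whole *set* of solutions, and our lower bounds exploit this. We build instances on which each call of ε-SEMO with too small a sample returns $\Omega(h)$ new, mutually incomparable solutions. None of them is efficient, but all of them are kept and re-evaluated as long as the proposal samples remain too small. For integer-valued objectives and independent Gaussian noise, we obtain the following.

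1. For fixed variance and polynomial schemes, we determine the worst-case expected optimization time as a function of $h$, including the leading constant (Theorem 2). The factor $n^3$ for the linear scheme is attained, and this remains so for a bounded noise distribution (Corollary 2).
2. For a variance only known to lie in $[1,V]$, where $V\le\sqrt h$, geometric growth of the samples might be expected to lose just a constant factor. We show that every predetermined scheme loses $\Omega(\sqrt{\ln V})$. This is attained by making the evaluation sample in iteration $k$ *smaller* than the proposal sample by a factor $\sqrt k$ (Theorem 3).

The lower bounds concern APS with ε-SEMO, not arbitrary algorithms. The instances are artificial and have an exponentially large range of values. For a small range, the bound of Gutjahr (2012) can indeed be improved: on his example SLOTZ, the true order is $n^3\ln^2 n$ rather than $n^6$.

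Section 2 recalls the algorithm. Section 3 constructs the instances, Section 4 contains the runtime analysis, and Section 5 concludes.

## 2 Adaptive Pareto Sampling

We maximize $F=(F_1,F_2):\{0,1\}^n\to\mathbb Z^2$. An estimate of $F(x)$ with sample size $s$ is $\bar f(x)=F(x)+\xi(x)$, where each error $\xi_i(x)$ is an average of $s$ noise terms. All noise terms are independent and, unless stated otherwise, distributed as $\mathcal N(0,\sigma^2)$.

Throughout, $\varepsilon=1/4$, which is the choice of Gutjahr (2012) for objectives with minimal gap 1. We put
$$\rho=4\sigma^2/\varepsilon^2=64\sigma^2 .$$

A vector $z'$ *weakly ε-dominates* $z$ if $z'_i\ge z_i-\varepsilon$ for both $i$. It *ε-dominates* $z$ if, in addition, $z_i'>z_i+\varepsilon$ for some $i$. To *offer* a solution $x$ to an archive means to remove all members that $x$ ε-dominates, and then to add $x$ unless a remaining member weakly ε-dominates it. All these comparisons use the estimates. Every archive built in this way has the following property.

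**(A)** No member weakly ε-dominates another. In particular, the estimates of two members differ by more than $\varepsilon$ in each coordinate.

The procedure ε-SEMO starts with an archive containing one uniformly random string. In each step, it chooses a member uniformly, flips one uniformly chosen bit of a copy, and offers the result. Within one call, each solution has one fixed estimate. With exact values and $\varepsilon=0$, this is SEMO (Laumanns et al., 2004), which rejects an offspring whose value is already present.

Let $T_0$ be the number of evaluations until the image of SEMO's archive is the Pareto front. For an integer $h\ge3$, let $\mathcal C_h$ be the class of all $F$, with any $n$, for which $\mathbb E T_0\le h$. Put $H=2h+1$.

A *scheme* is a pair of deterministic sequences $(s_k),(\bar s_k)$ of positive integers. The *linear scheme* is $s_k=k$, $\bar s_k=mk$, with an integer $m\ge1$. Starting from $L^{(0)}=\emptyset$, iteration $k=1,2,\dots$ of APS has two parts.

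* *Proposal.* Run ε-SEMO for $2h$ steps with sample size $s_k$. Call the final archive $S^{(k)}$.
* *Evaluation.* Estimate each element of $L^{(k-1)}\cup S^{(k)}$ afresh with sample size $\bar s_k$. Offer these elements one by one to an empty archive, and call the result $L^{(k)}$.

Gutjahr (2012) does not specify the order of the offers. We fix it before the evaluation sample is drawn, with the elements of $S^{(k)}$ last. Only the upper bound in Theorem 3(a) needs them to come last.

**Runtime measure.** An estimate with sample size $s$ costs $s$ time units. As for $T_0$, every generated solution is charged, so the proposal part costs $Hs_k$. Let $\tau$ be the first $k$ for which $F(L^{(k)})$ is the Pareto front. The optimization time $T$ is the cost of iterations $1,\dots,\tau$.

Write $\pi_k=\Pr(\tau\ge k)$ and $N_k=\mathbb E\big[|L^{(k)}|\,\mathbf 1_{\tau>k}\big]$. Since $|L^{(k)}|\le kH$,
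$$\mathbb ET\le\sum_{k\ge1}\big[H(s_k+\bar s_k)\pi_k+\bar s_kN_{k-1}\big]\le H\sum_{k\ge1}(s_k+k\bar s_k)\pi_k. \tag{1}$$

## 3 Analyzed Problems

### 3.1 The Trap Instances

Without noise, SEMO will follow a long path to the Pareto front. Every second path point has a neighbor of equal value, called a door, which SEMO rejects. Noise can open a door, and behind it a ramp leads into a large set of mutually incomparable solutions. Long paths are due to Horn et al. (1994), and paths with side branches have been used, for example, by Jansen et al. (2005).

Take positive integers $r,\ell$, an even $d>0$ and an integer $p\ge0$. Put $n=r+4+2d+p$, and assume
$$n^3\le\ell\le2^{d/20},\qquad 4^d(p+1)^d\le2^r,\qquad \theta:=\frac{d+p}{n}\ge\frac15. \tag{2}$$
Asymptotic statements about these instances refer to $n\to\infty$ and are uniform under (2). Let $g=\lceil\ell^{1/3}\rceil$.

Choose distinct strings $P_0=0^d,P_1,\dots,P_{\ell+g-1}$ in $\{0,1\}^d$ such that two of them are Hamming neighbors exactly if their indices are consecutive. Such a path exists by the construction of Horn et al. Given a path in dimension $d-2$, traverse it with suffix 00, visit its last point with suffix 01, and traverse it backwards with suffix 11. This gives at least $2^{d/2}$ points in dimension $d$.

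Write $x=(w,c,u,y,v)$, with blocks of lengths $r,4,d,d,p$, and let $|\cdot|$ count the ones of a string. The search space is partitioned as follows.

* **Lead-in:** $(1^j0^{r-j},0000,0,0,0)$ for $0\le j<r$, with level $n+j$.
* **Path:** $a_i=(1^r,0000,P_i,0,0)$ for $0\le i<\ell$, with level $n+r+i$.
* **Doors:** $b_i=(1^r,1000,P_i,0,0)$ for even $i<\ell$, with level $n+r+i$.
* **Ramps:** $(1^r,1100,P_i,y,0)$ for even $i<\ell$ and $|y|\le d/2$, with level $n+r+\ell+|y|$.
* **Bridges:** $(1^r,1110,P_i,y,0)$ for even $i<\ell$ and $|y|=d/2$, with level $n+r+\ell+d/2+1$.
* **Goal:** $(1^r,c,P_{\ell+j},0,0)$ for $c\in\{0000,1111\}$ and $0\le j<g$.
* **Trap:** all other strings $(1^r,1111,u,y,v)$ with $|v|\le d$.
* **Slope:** every remaining string $x$, with level $n-|x|$.

Goal and trap points have no level. All levels are below $\Lambda=2n+\ell$. Let $M=8^n$, and let $\beta(x)\in[0,2^n)$ be the integer with binary expansion $x$. Define
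$$F(x)=\begin{cases}M\,(b,b)&\text{if $x$ has level } b,\\ M\,\big(\Lambda+\beta(x),\ \Lambda+2^n-\beta(x)\big)&\text{in the trap},\\ M(\Lambda+2^n+1)\,(1,1)+(j,\ g-j)&\text{at a goal point with index } j.\end{cases}$$

The following properties are read off from the definition.

* The goal points dominate all other points. The Pareto front consists of their $g$ values, each attained twice.
* The trap points are mutually incomparable and dominate all points with a level. By (2), there are at most $2^r$ of them.
* Every point with a level has a neighbor that dominates it. The only neighbors of equal level are the pairs $a_i,b_i$.
* Two distinct points differ by at least $M$ in both objectives, unless they have the same level or are both goal points.

### 3.2 The Noise-Free Runtime

Call a starting point *regular* if $|w|\le r-2$. An irregular start has probability $(r+1)2^{-r}$, which is $O(\ell^{-5})$ by (2).

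**Lemma 1.** On a trap instance, $\mathbb ET_0=(1+o(1))\,n\ell$. After a regular start, SEMO joins the lead-in, visits $a_0,\dots,a_{\ell-1}$ in this order, and then reaches the goal.

*Proof.* Until the trap or the goal is reached, the archive is a single point. An accepted move within the slope clears a bit. Hence, after a regular start, no slope point of the run has a neighbor with $w=1^r$, and the slope is left through the lead-in. Every lead-in or path point has exactly one dominating neighbor, its successor, and doors are rejected. This proves the second assertion. Each path point takes expected time $n$, so $\mathbb ET_0\ge(1-o(1))n\ell$.

From any start, the trap or the goal is reached in expected time at most $n\Lambda$. In the trap, no member is lost before a goal point is found. Consider a member closest to the goal point $(1^r,1111,P_\ell,0,0)$. It has a neighbor that is closer still and lies in the trap or the goal. This neighbor is generated with probability at least $1/(n2^r)$ per step, so the expected time in the trap is at most $n^22^r$.

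Once a goal point has been found, the archive is an interval of at most $g$ goal points, and each extension takes expected time at most $ng$. Only irregular starts lead to the trap. Therefore
$$\mathbb ET_0\le1+n\Lambda+(r+1)n^2+ng^2=(1+o(1))\,n\ell.\qquad\square$$

On trap instances we always assume $\mathbb ET_0\le h\le2n\ell$. For large $n$, this allows $h=\lceil\mathbb ET_0\rceil$ and implies $H\le\ell^{3/2}$.

## 4 Runtime Analysis

Let us outline the argument. We first show that a sample size slightly above $\rho\ln h$ makes an iteration reliable. On a trap instance, a proposal sample size slightly below $\rho\ln\ell$ almost certainly opens a door early in the call. The rest of the call then collects trap points at rate at least $\theta$. The ramp randomizes the point of entry, so different calls collect disjoint sets. Hence iteration $k$ has to evaluate at least about $2\theta hk$ solutions, which matches the last sum in (1) when $\theta$ is close to 1.

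### 4.1 Sufficient and Insufficient Sample Sizes

Let $Q$ be the upper tail function of the standard normal distribution. We use $2Q(a)\le e^{-a^2/2}$ for $a\ge0$, and $Q(a)=e^{-(1+o(1))a^2/2}$ as $a\to\infty$.

**Lemma 2.** With sample size $s$, a call of ε-SEMO differs from the SEMO run with the same random choices with probability at most $4He^{-s/\rho}$. Offering $N$ given solutions to an empty archive gives a result different from the noise-free one with probability at most $4Ne^{-s/\rho}$.

*Proof.* Fix the noise-free run, which makes $N$ offers ($N=H$ in the first case). No two members of its archive agree in an objective. So each offered solution ties with at most one member per objective, and there are at most $2N$ ties in total.

Suppose that all errors at the offered solutions are below $3/8$ in modulus, and that the two errors in each tie differ by at most $\varepsilon$. Then a true difference of at least 1 is estimated as more than $\varepsilon$, and a true difference of 0 as at most $\varepsilon$ in modulus. By induction, the noisy and the noise-free run make the same decisions. The supposition fails with probability at most
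$$2Ne^{-9s/(128\sigma^2)}+2Ne^{-s/(64\sigma^2)}\le4Ne^{-s/\rho}.\qquad\square$$

**Corollary 1.** Let $F\in\mathcal C_h$. If $s_k\ge\rho\ln(32kH)$, then $F(S^{(k)})$ is the Pareto front with probability at least $3/8$, independently of earlier iterations. If $\min(s_k,\bar s_k)\ge\rho\ln(32kH)$ for all $k\ge K$, then $\pi_k\le(3/4)^{k-K}$ for all $k\ge K$.

*Proof.* By Markov's inequality, SEMO finds the front within $2h$ steps with probability at least $1/2$. By Lemma 2, each part of the iteration whose sample size satisfies the bound errs with conditional probability at most $1/8$. □

**Lemma 3.** Suppose that the Pareto front contains $g$ values $z+(j,-j)$, $0\le j<g$, each attained by at most two solutions. If $g$ exceeds an absolute constant and $\bar s_k\le(\sigma^2/2)\ln g$, then $\Pr(\tau=k)\le\exp(-g^{1/3})$.

*Proof.* Imagine that the evaluation errors of iteration $k$ are drawn for all solutions. Form $\lfloor g/2\rfloor$ disjoint pairs of values $z',\,z'+(1,-1)$. Call a pair *lost* if

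* every solution with the first value has $\xi_1\ge1$ and $\xi_2\ge0$, and
* every solution with the second value has $\xi_1\le0$ and $\xi_2\le0$.

By (A), $L^{(k)}$ cannot represent both values of a lost pair. The pairs are lost independently, each with probability at least $Q(\sqrt{\bar s_k}/\sigma)^2/64\ge g^{-1/2-o(1)}$. So the probability that no pair is lost is at most $\exp(-g^{1/2-o(1)})$. □

Let $\Delta_k$ be the largest modulus of an error in the evaluation part of iteration $k$. This part involves at most $2kH$ Gaussian errors. Conditionally on everything before it, the standard bound for Gaussian maxima gives
$$4\,\mathbb E\Delta_k\le4\sigma\sqrt{2\ln(4kH)/\bar s_k}\le\sqrt{\rho\ln(32kH)/\bar s_k}. \tag{3}$$

### 4.2 Growth of the Solution Set

In this subsection, $F$ is a trap instance, and the noise terms may have any common distribution with mean zero and variance at most $2^n$.

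**Definition 1.** Let $q(s)=\Pr(\xi-\xi'>\varepsilon)$, where $\xi,\xi'$ are independent averages of $s$ noise terms. The sample size $s$ is *small* if $q(s)\ge(\ln\ell)^3/\ell$.

For Gaussian noise, $q(s)=Q(\sqrt{2s/\rho})$. Hence, for fixed $\delta\in(0,1)$ and large $\ell$, uniformly in $\sigma$,
$$\text{every } s\le(1-\delta)\rho\ln\ell\text{ is small.} \tag{4}$$

Let $C$ be the subcube given by $w=1^r$ and $c=1111$. The *free process* starts with a single point $e\in C$ whose $v$-block is zero. In each step, it mutates a uniformly chosen member in one uniformly chosen bit, and adds the result if it lies in $C$. Let $G$ be its set of members after $2h$ steps.

**Lemma 4.**

(a) Given the past, each of the $2h$ steps adds a new point with probability at least $\theta$.

(b) The probability that $G$ contains a point with $|v|>d$ is at most $\ell^{-5}$.

(c) Let $e$ be independent of the steps, with its $y$-block uniform among the strings of weight $d/2$. Then $\Pr(x\in G)\le H\ell^{-10}$ for every fixed $x$.

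*Proof.* In the Appendix.

**Lemma 5.** Let $s$ be small, and let $U$ be a fixed set of at most $\ell H$ solutions. With probability $1-O(\ell^{-5})$, a call of ε-SEMO with sample size $s$ returns only trap points, at least $(2-o(1))\theta h$ of them, and none from $U$.

*Proof.* By Chebyshev's inequality, all $2^{n+1}$ errors of a sample are at most $M/4$ in modulus, except with probability
$$2^{n+1}\cdot16\cdot2^n/M^2=O(\ell^{-5}). \tag{5}$$
When they are, points that differ by at least $M$ in both objectives are compared correctly. It therefore suffices to analyze an idealized run in which all such comparisons use the true values. We continue this run indefinitely and assume a regular start. As in Lemma 1, it reaches $a_0$.

*A door opens.* Suppose that the run has just arrived at $a_i$ with $i$ even. The archive is $\{a_i\}$, and the errors at $a_i$ and $b_i$ have not influenced the run so far. With probability $1/2$, the door $b_i$ is generated before the successor of $a_i$. Independently, $\xi_1(b_i)-\xi_1(a_i)>\varepsilon$ holds with probability $q(s)$.

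If both events occur, $b_i$ is accepted and stays until this level is left. Its ramp neighbor is then generated before the successor of $a_i$ with probability at least $1/2$. Whichever of these two points comes first replaces the whole archive. Thus each door leads to a ramp with conditional probability at least $q(s)/4$.

Put $J=\lceil\ell/\ln\ell\rceil$. One of the first $J$ doors leads to a ramp, except with probability at most $\exp(-(\ln\ell)^2/4)=O(\ell^{-5})$.

*The trap is entered early.* On a ramp, the accepted moves set one more bit of $y$ until $|y|=d/2$. The run then crosses a bridge and enters the trap at a point $e$. By symmetry, the $y$-block of $e$ is uniform among the strings of weight $d/2$.

Reaching the trap through one of the first $J$ doors takes at most $2n+2J\le4J$ improving moves from the start. While the archive consists of points with a level, each step is improving with probability at least $1/n$. By a Chernoff bound, the trap is entered within $8nJ=o(h)$ steps, up to an additional failure probability $e^{-J}$.

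*The archive grows.* After the entry, all offspring outside $C$ are rejected, and all new trap points are accepted without removals. So the run agrees with the free process as long as that process meets no goal point and no point with $|v|>d$. By Lemma 4(b,c), the probability that $G$ contains such a point or a point of $U$ is at most
$$\ell^{-5}+(2g+\ell H)H\ell^{-10}=O(\ell^{-5}).$$
By Lemma 4(a) and a Chernoff bound, the first $2h-8nJ$ steps of the free process add at least $\theta(2h-8nJ)-h^{2/3}$ points, except with probability $\exp(-\Omega(h^{1/3}))$. □

**Theorem 1.** Consider a trap instance with $\mathbb ET_0\le h\le2n\ell$ and i.i.d. centered noise of variance at most $2^n$. Let $K\le\ell$, and let $s_1,\dots,s_K$ be small. With probability $1-O(\ell^{-4})$, every $L^{(k)}$ with $k\le K$ consists of at least $(2-o(1))\theta hk$ points, all in the trap. In that case $\tau>K$. Consequently,
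$$\mathbb ET\ge(2-o(1))\,\theta h\sum_{k=1}^Kk\,\bar s_k .$$

*Proof.* Condition on the first $k-1$ iterations and apply Lemma 5 with $U=L^{(k-1)}$. If $L^{(k-1)}\cup S^{(k)}$ lies in the trap, then by (5) the evaluation part finds its points mutually incomparable and keeps them all, except with probability $O(\ell^{-5})$. Induction and a union bound over $k\le K$ give the assertion about $L^{(k)}$. Iteration $k$ costs at least $\bar s_k|L^{(k)}|$, which gives the last inequality. □

### 4.3 Polynomial Schemes

**Theorem 2.** Fix $\sigma>0$ and integers $m,\gamma\ge1$. Under Gaussian noise and the scheme $s_k=k^\gamma$, $\bar s_k=mk^\gamma$,
$$\sup_{F\in\mathcal C_h}\mathbb ET=\Big(\frac{2m}{\gamma+2}+o(1)\Big)\,h\,(64\sigma^2\ln h)^{1+2/\gamma}\qquad(h\to\infty).$$

*Proof.* Corollary 1 applies with some $K=(1+o(1))(\rho\ln h)^{1/\gamma}$. By (1),
$$\mathbb ET\le H\Big(\frac{m}{\gamma+2}K^{\gamma+2}+O(K^{\gamma+1})\Big),$$
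which is the upper bound.

For the lower bound, choose
$$d=20\lceil\log_2h\rceil,\qquad n=d^2,\qquad r=\lceil d(2+\log_2n)\rceil,\qquad \ell=\lceil h/(2n)\rceil, \tag{6}$$
and $p=n-r-4-2d$. For large $h$, the conditions (2) hold. Moreover, $\theta\to1$ and $\ln\ell\sim\ln h$. Lemma 1 gives $\mathbb ET_0\le h\le2n\ell$.

By (4), Theorem 1 applies with $K=\lfloor((1-\delta)\rho\ln\ell)^{1/\gamma}\rfloor$. It yields
$$\mathbb ET\ge(2-o(1))\,hm\,K^{\gamma+2}/(\gamma+2).$$
Since $\delta>0$ is arbitrary, the assertion follows. □

The next corollary prescribes $n$ and lets $h$ be the actual noise-free expected time, rounded up. This time may be polynomial or exponential in $n$.

**Corollary 2.** Fix $\sigma>0$ and a linear scheme. For every large $n$ and every integer $\ell$ with $n^3\le\ell\le2^{n/100}$, there is an instance on $n$ bits with $h=\lceil\mathbb ET_0\rceil\sim n\ell$ and
$$\mathbb ET=\Theta(h\ln^3h).$$
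For $\ell=\lfloor2^{n/100}\rfloor$, we have $\mathbb ET/\mathbb ET_0=\Theta(n^3)$. This last statement also holds for symmetric triangular noise on $[-1,1]$.

*Proof.* Take $p=0$, $d=2\lfloor(n-4)/8\rfloor$ and $r=n-4-2d$. Then (2) holds for large $n$. In the Gaussian case, Theorem 1 with (4) gives the lower bound, and Theorem 2 gives the upper bound.

For triangular noise, $q(s)\ge q(1)^s$ with $q(1)>0$. So all $s$ up to a constant multiple of $\ln\ell$ are small, and Theorem 1 gives $\Omega(hn^3)$.

Corollary 6 of Gutjahr (2012) gives $O(hn^3)$ for every noise with a continuous, symmetric, unimodal density whose tails are bounded by those of a fixed centered Gaussian. It applies here because $(1-a)^2\le2Q(a)$ for $0\le a\le1$. □

Thus the factor $n^3$ in Corollary 5 of Gutjahr (2012) cannot be lowered, even for bounded noise. A restriction on the range of $F$ does help.

**Proposition 1.** Fix $\sigma>0$ and a linear scheme. If $F\in\mathcal C_h$ takes its values in a square of side length $W$, then $\mathbb ET=O((h+W)\ln^2h)$ under Gaussian noise.

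*Proof.* Corollary 1 applies with some $K=O(\ln h)$, and then $\rho\ln(32kH)\le\max(k,K)$ for all $k$. By (A), $|L^{(k)}|\le1+4W+8\Delta_k$. So (3) gives $N_k\le(3+4W+2K/k)\pi_k$. Inserting this into the first sum in (1) yields $O((h+W)K^2)$. □

For fixed $\sigma$ and $m$ and $\ln h=O(n)$, this proves the bound conjectured in Remark 4 of Gutjahr (2012).

**Example 1.** The objectives of SLOTZ are the numbers of leading ones and of trailing zeros, observed with Gaussian noise. A valid choice is $h=\Theta(n^3)$ (Laumanns et al., 2004). Fix $\sigma$ and a linear scheme. Proposition 1 gives $\mathbb ET=O(n^3\ln^2n)$.

Lemma 3 with $g=n+1$ and a union bound show that $\tau>\sigma^2\ln(n+1)/(2m)$ with probability $1-o(1)$. The proposal parts alone then cost $\Omega(h\ln^2n)$. Hence $\mathbb ET=\Theta(n^3\ln^2n)$.

### 4.4 Arbitrary Schemes

From now on, the noise is Gaussian with $1\le\sigma^2\le\sqrt h$.

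If $\sigma$ is known, the best worst-case time is $\Theta(h\sigma^2\ln h)$. The upper bound follows from (1) and Corollary 1 with $s_k=\bar s_k=\lceil\rho\ln(32kH)\rceil$. For the lower bound, apply Theorem 1 to the instance (6). With probability $1-o(1)$, APS either uses a proposal sample that is not small or performs at least $\ell\ge\sigma^2\ln h$ iterations.

If only $1\le\sigma^2\le V$ is known, we therefore measure a scheme by its *loss*
$$A=\sup\Big\{\frac{\mathbb ET}{h\sigma^2\ln h}\ :\ F\in\mathcal C_h,\ 1\le\sigma^2\le V\Big\}.$$
The scheme may depend on $h$ and $V$, but not on $\sigma$ or on the observations.

There are two opposing effects. Large evaluation samples are expensive while the trap points are still present. Small evaluation samples delay the identification of the front, while the proposal samples keep growing. The next lemma shows that even an inaccurate evaluation shrinks the solution set once the front has been proposed.

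**Lemma 6.** If $F(S^{(k)})$ is the Pareto front, then $|L^{(k)}|\le H(5+16\Delta_k)$.

*Proof.* Let $x\in L^{(k)}\setminus S^{(k)}$, and choose $x^*\in S^{(k)}$ with $F(x^*)\ge F(x)$ in both coordinates. The solution $x^*$ was offered after $x$ and did not remove it. Hence, for some $i$,
$$\bar f_i(x^*)-\varepsilon\le\bar f_i(x)\le\bar f_i(x^*)+2\Delta_k .$$
There are at most $2H$ such intervals. By (A), each accounts for at most $2+8\Delta_k$ members. Adding the at most $H$ elements of $S^{(k)}$ gives the bound. □

**Theorem 3.** Let $V\le\sqrt h$ exceed a sufficiently large absolute constant, and let $\lambda=5/4$.

(a) Every scheme has loss $\Omega(\sqrt{\ln V})$. The scheme
$$s_k=\lceil\lambda^k\ln h\rceil,\qquad\bar s_k=\lceil s_k/\sqrt k\,\rceil$$
has loss $O(\sqrt{\ln V})$, when new proposals are offered last as in Section 2.

(b) Every scheme with $\bar s_k\ge s_k$ for all $k$ has loss $\Omega(\ln V)$. The scheme $s_k=\bar s_k=\lceil\lambda^k\ln h\rceil$ has loss $O(\ln V)$.

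All implied constants are absolute.

*Proof.* **Lower bound in (a).** We use the single instance (6) and vary only $\sigma$. Let $A\ge1$ be a finite upper bound on the loss.

Put $t_0=(\ln h)/9$. For $t\in[t_0,Vt_0]$, *noise level $t$* means the variance $\sigma^2=t/t_0$. Since $\ell\ge h^{2/3}$, we then have
$$t\le(\sigma^2/6)\ln\ell\le(\sigma^2/2)\ln g.$$
So at noise level $t$:

* proposal sample sizes up to $t$ are small, by (4);
* Lemma 3 applies to evaluation sample sizes up to $t$;
* $\mathbb ET\le9Aht$.

We define indices $j_i$ and values $t_i$ for $i=1,2,\dots$, as long as $9At_{i-1}\le Vt_0$. Let $j_i$ be the first $k$ with $\bar s_k>t_{i-1}$, or $\infty$ if there is none.

First consider noise level $t_{i-1}$. Lemma 3 and a union bound give $\tau\ge\min(j_i,\ell)$ with probability at least $1/2$. Counting only the proposal costs, we get
$$\sum_{k\le\min(j_i,\ell)}s_k\le\frac{\mathbb ET}{h}\le9At_{i-1}\le Vt_0<\ell. \tag{7}$$
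Since $s_k\ge1$, it follows that $j_i<\ell$. Put $t_i=\bar s_{j_i}$. The indices $j_i$ increase strictly, so $j_i\ge i$.

Now consider noise level $9At_{i-1}$. By (7), all of $s_1,\dots,s_{j_i}$ are small at this level. As $\theta\to1$, Theorem 1 gives
$$h\,j_it_i\le\mathbb ET\le81A^2h\,t_{i-1}.$$
Hence $t_i\le(81A^2/i)\,t_{i-1}$, and by induction
$$t_i\le t_0\,\frac{(81A^2)^i}{i!}\le t_0\,e^{81A^2}.$$
The values $t_1<t_2<\cdots$ are integers, so the recursion must stop. Thus $9At_i>Vt_0$ for some $i\ge0$. This gives $V<9Ae^{81A^2}$, and so $A=\Omega(\sqrt{\ln V})$.

**Lower bound in (b).** Use the same recursion, but let $j_i$ be the first $k$ with $s_k>t_{i-1}$, and put $t_i=s_{j_i}$. At noise level $t_{i-1}$, apply Theorem 1 with $K=\min(j_i,\ell)-1$. This gives (7) again, so $j_i<\ell$.

With probability $1-o(1)$, iteration $j_i$ is executed and inherits at least $(2-o(1))h(j_i-1)$ solutions. Since $\bar s_{j_i}\ge t_i$, its two parts then cost at least $(2-o(1))hj_it_i$ together. Thus $i\,t_i\le9At_{i-1}$. As above, $V<9Ae^{9A}$, and so $A=\Omega(\ln V)$.

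**Upper bound in (a).** Let $K_1$ be the least index such that $s_k\ge\rho\ln(32kH)$ for all $k\ge K_1$. Define $K_2\ge K_1$ in the same way for $\bar s_k$. By minimality,
$$\lambda^{K_1-1}\ln h\le\rho\ln(32K_1H),\qquad\lambda^{K_2-1}\ln h\le\sqrt{K_2}\,\rho\ln(32K_2H).$$
The second inequality gives $\lambda^{K_2}=O(\rho K_2^{3/2})$, so $K_2=O(\ln V)$. Both logarithms on the right-hand sides are therefore $O(\ln h)$, and
$$\lambda^{K_1}=O(\sigma^2),\qquad\lambda^{K_2}=O(\sigma^2\sqrt{\ln V}). \tag{8}$$
Since $3\lambda/4<1$, Corollary 1 gives
$$B:=\sum_k\lambda^k\pi_k=O(\lambda^{K_2}).$$

Put $\mu_k=\lambda^k/\sqrt k\ge1$. Then $\bar s_k\le s_k\le2\lambda^k\ln h$ and $\bar s_k\le3\mu_k\ln h$. By (1),
$$\mathbb ET\le\Big(4HB+3\sum_{k\ge1}\mu_kN_{k-1}\Big)\ln h. \tag{9}$$
As $N_{k-1}\le kH\pi_k$, the sum is finite, and its terms with $k\le K_1$ contribute $O(H\sqrt{K_1}\lambda^{K_1})$. Let $Z$ be the sum of the remaining terms.

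For $k\ge K_1$, the proposal part finds the front with probability at least $3/8$, independently of the past. If it does, Lemma 6 and (3) bound the conditional expectation of $|L^{(k)}|$ by $H(5+4k^{1/4})\le9H\sqrt k$. Otherwise, $|L^{(k)}|\le|L^{(k-1)}|+H$. Hence
$$N_k\le\tfrac58N_{k-1}+10H\sqrt k\,\pi_k\qquad(k\ge K_1).$$
Multiply by $\mu_{k+1}\le\lambda\mu_k$ and sum over $k\ge K_1$. This gives
$$Z\le\tfrac{25}{32}\big(\mu_{K_1}N_{K_1-1}+Z\big)+13HB,$$
so $Z=O(H\sqrt{K_1}\lambda^{K_1}+HB)$. By (8) and (9), $\mathbb ET=O(h\sigma^2\ln h\,\sqrt{\ln V})$.

**Upper bound in (b).** Here $K_2=K_1$. By (1) and Corollary 1,
$$\mathbb ET=O(HK_1\lambda^{K_1}\ln h)=O(h\sigma^2\ln h\,\ln V).\qquad\square$$

**Remark 1.** The two optimal schemes do not depend on $V$. The lower bounds use one function $F$ for each $h$, so they also hold for schemes that are designed with knowledge of $F$.

## 5 Conclusions

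For integer-valued objectives and Gaussian noise of fixed variance, the worst-case overhead of APS with ε-SEMO under the linear scheme is of order $\ln^3h$, and it reaches the order $n^3$ of the known upper bound. One logarithmic factor is the necessary sample size, a second is the number of iterations needed to reach that size, and the third comes from accumulated solutions. The accumulation also prevents every predetermined scheme from adapting to an unknown variance at constant cost. For variances in $[1,V]$ with $V\le\sqrt h$, the optimal loss is of order $\sqrt{\ln V}$.

Some questions remain open. Our doors rely on the original SEMO rule of rejecting ties, so the variant that accepts ties would need another construction. We have also kept the length of each call at $2h$ steps and excluded sample sizes that react to the observations. Finally, it would be interesting to know whether a comparable accumulation occurs in natural weighted problems, whose range of values can also be large.

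## Appendix

**Proof of Lemma 4.** (a) By the edge-isoperimetric inequality (Hart, 1976), $N$ vertices of a hypercube span at most $\frac N2\log_2N$ edges. The cube $C$ has dimension $2d+p$. So, among the $Nn$ equally likely choices of a member and a bit, at least $N(2d+p-\log_2N)$ produce a new point of $C$. For $N\le H\le2^d$, this is at least $N(d+p)=\theta Nn$.

(b) Continue the process until it has $H$ points; these include $G$. Let $\Phi_N$ be the sum of $2^{|v|}$ over the first $N$ points, so $\Phi_1=1$.

Given the first $N<H$ points, the bound in (a) shows that each of them is the parent of the next new point with probability at most $1/(\theta N)\le5/N$. A child contributes at most twice as much to the sum as its parent. Therefore
$$\mathbb E\Phi_{N+1}\le(1+10/N)\,\mathbb E\Phi_N\le(1+1/N)^{10}\,\mathbb E\Phi_N ,$$
and $\mathbb E\Phi_H\le H^{10}\le\ell^{15}$. A point with $|v|>d$ forces $\Phi_H>2^d\ge\ell^{20}$. The assertion follows from Markov's inequality.

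(c) The free process commutes with translations of $C$. Hence $G$ is distributed as $e\oplus G_0$, where $\oplus$ is bitwise addition modulo 2, the set $G_0$ is independent of $e$, and $|G_0|\le H$. Conditioning on $G_0$ gives
$$\Pr(x\in G)\le H\max_{x'}\Pr(e=x')\le H\Big/\binom d{d/2}\le H\,2^{-d/2}\le H\ell^{-10}.\qquad\square$$
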